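\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks, citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle #1, #2\right\rangle}
\newcommand{\Rcov}{\mathrm{Rcov}}
\newcommand{\Rcorr}{\mathrm{Rcorr}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Uniform consistency and sharp rates for the Riemannian covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian covariance of two manifold-valued random variables depends on a reference point. Abuqrais and Pigoli proved that its sample version is strongly consistent at one reference point, for data confined to a ball smaller than the injectivity radius. We remove the restriction on the support and control the error at all points of a compact manifold simultaneously. For real-analytic metrics, the uniform error is of order $N^{-1/2}$ for every distribution. For smooth metrics, we give a finite-sample rate in terms of the tails of the marginal log-densities. A summability condition on these tails, weaker than $L\log^{1+\varepsilon}L$ integrability, yields a functional central limit theorem and a law of the iterated logarithm. We then construct, on every compact manifold of dimension at least two, smooth metrics for which our rate is minimax up to a factor that vanishes as slowly as prescribed. In particular, the summability condition cannot be weakened, and analyticity cannot be replaced by smoothness.
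\end{abstract}

{\small\noindent\textbf{Keywords:} Geometric statistics, Stochastic dependence, Cut locus, Empirical processes, Minimax rates.}

\section{Introduction}

Directions, rotations and shapes are naturally modelled as points of a curved space. A common way to analyse such data is to send them to a tangent space by the logarithm map and apply linear methods there (\cite{pennec2006}). The outcome depends on the point of tangency. Moreover, the logarithm of an observation can jump when this point crosses the cut locus of the observation, which is why asymptotic results often assume that the data are concentrated in a small region.

For paired observations, \cite{AP} defined the Riemannian cross-covariance $\Sigma_p(X,Y)$ as the cross-covariance of $\log_pX$ and $\log_pY$. Their main result, Theorem 4.3, concerns independent samples on a compact manifold. If $X$ and $Y$ have densities that are compactly supported in a ball about $p$ of radius less than $\operatorname{inj}(p)$, and $p_N\to p$ almost surely, then $\widehat\Sigma_{p_N}\to\Sigma_p$ almost surely. No rate is given, and laws with full support, such as the von Mises--Fisher law, are excluded. The same authors propose studying the covariance as a function of $p$, including its extrema over the manifold. This requires control at all reference points at once, and then the cut locus cannot be avoided.

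The closest subsequent work is that of \cite{soto}, who prove consistency and asymptotic normality for a variant defined by parallel transport between the Fr\'echet means. Their results are for a fixed reference point, under local regularity conditions. For Fr\'echet means, the effect of the cut locus on the central limit theorem was identified by \cite{HLW}. \cite{QYY} show that weighted averages of the logarithm are continuously differentiable when the density is continuous, and that the cut loci of the points of an $\varepsilon$-ball sweep out a volume $O(\varepsilon)$. \cite{cao} proves a Donsker property, local in the base point, in a study of diffusion means. We know of no earlier rate for the Riemannian covariance over the whole manifold, and of no lower bound for this problem.

Our aim is to determine the size of
\[
\Delta_N=\sup_{p\in M}\big\|\widehat\Sigma_p-\Sigma_p\big\|
\]
on a compact manifold $M$. We prove that $\Delta_N\to0$ almost surely whenever $X$ and $Y$ have densities $f_X$ and $f_Y$. If $\alpha_k$ is the probability that $\log\max\{f_X(X),f_Y(Y)\}$ lies in $(2^{k-1},2^k]$, then $E\Delta_N$ is at most a constant times
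\begin{equation}\label{eq:rho}
\rho_N(\alpha)=N^{-1/2}+\sum_{k\ge1}\min\Big\{\alpha_k,\sqrt{2^k\alpha_k/N}\Big\}.
\end{equation}
For analytic metrics, such as the standard ones on spheres, tori, $SO(3)$ and Grassmannians, the sum can be deleted and no density is needed. For smooth metrics it cannot be deleted: given any $\eta_N\to0$, there is a single smooth metric for which every estimator has worst-case error at least $\eta_N\rho_N(\alpha)$, for all $\alpha$ and all large $N$.

Two geometric facts underlie the results for smooth metrics. The first is that moving the reference point by $\varepsilon$ changes the logarithm no more, up to constants, than moving the observation by a multiple of $\varepsilon$. The second is that, for a suitable metric, the cut loci of a Cantor set of reference points separate a fixed sequence of small balls in every possible way, with the volume of the $i$th ball almost as large as $e^{-i}$.

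Section 2 collects the tools we use. Section 3 defines the covariance on the whole manifold. Section 4 contains the main theorem and its consequences, and Section 5 proves that it is sharp. Section 6 lists some open questions. The geometric lemmas are proved in the appendix.

\section{Background on Riemannian geometry and empirical processes}

\subsection{Riemannian manifolds}

Throughout, $M$ is a connected, complete, smooth Riemannian $n$-manifold without boundary, with distance $d$. To compare vectors at different points, we fix an isometric embedding $M\subset\RR^D$ (\cite{nash}). If $M$ is compact and real-analytic, with real-analytic metric, we call it \emph{analytic} and take the embedding to be analytic (\cite{GJ}). We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the Frobenius norm. For compact $M$, densities are taken with respect to the volume measure $\lambda$, normalised to have mass one. Constants denoted by $C$ depend only on the embedded manifold and may change from line to line.

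The initial velocities of the minimising geodesics from $p$ to $x$ form the nonempty compact set
\[
L(p,x)=\{v\in T_pM:\ \exp_pv=x,\ |v|=d(p,x)\}.
\]
This is a singleton unless $x$ lies in the cut locus of $p$, which has volume zero. We define $\log_px$ as the lexicographically least element of $L(p,x)$. The map $L$ is locally bounded and has closed graph, so $\log$ is jointly Borel. Its oscillation in the base point is measured by
\[
\omega_\varepsilon(p,x)=\diam\bigcup_{d(q,p)\le\varepsilon}L(q,x)\le 2(d(p,x)+\varepsilon).
\]
By the closed graph property, $\omega_\varepsilon$ is upper semicontinuous and $\omega_\varepsilon(p,x)\downarrow\diam L(p,x)$ as $\varepsilon\downarrow0$.

\subsection{Empirical processes}

Let $P_N$ be the empirical measure of $N$ independent observations with law $P$. Write $Pg=\int g\,dP$ and $\norm{P_N-P}_{\mathcal G}=\sup_{g\in\mathcal G}|(P_N-P)g|$. The class $\mathcal G$ is \emph{Donsker} if $\sqrt N(P_N-P)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process. The process is then asymptotically equicontinuous for the $L^2(P)$ distance. Our classes are jointly Borel in the observation and in a parameter from a compact metric space. Their suprema are therefore universally measurable, and the usual measurability conditions hold (\cite{dudley}, Chapter 5).

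We use three standard facts. In the first, $N_{[\,]}(\delta,\mathcal G)$ is the least number of brackets of $L^2(P)$-width at most $\delta$ that cover $\mathcal G$.
\begin{itemize}
\item[(E1)] If $|g|\le F$ for all $g\in\mathcal G$, then, with a universal constant,
\[
\sqrt N\,E\norm{P_N-P}_{\mathcal G}\le C\int_0^{\norm{F}_{L^2(P)}}\sqrt{1+\log N_{[\,]}(\delta,\mathcal G)}\,d\delta,
\]
and $\mathcal G$ is Donsker if the integral is finite (\cite{VW}, Theorems 2.14.2 and 2.5.6).
\item[(E2)] A uniformly bounded class whose subgraphs form a Vapnik--Chervonenkis (VC) class is Donsker for every $P$, and $\sup_{N,P}\sqrt N\,E\norm{P_N-P}_{\mathcal G}<\infty$ (\cite{VW}, Theorems 2.5.2, 2.6.7 and 2.14.1).
\item[(E3)] For a uniformly bounded Donsker class, almost surely (\cite{DP}),
\[
\limsup_{N\to\infty}\sqrt{\frac{N}{2\log\log N}}\norm{P_N-P}_{\mathcal G}=\sup_{g\in\mathcal G}(\operatorname{Var}_Pg)^{1/2}.
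\]
\end{itemize}

\section{The Riemannian covariance on the whole manifold}

\subsection{Definitions and estimators}

Let $P$ be the law of a pair $(X,Y)$ of $M$-valued random variables, and let $P_N$ be the empirical measure of a sample $(X_l,Y_l)$, $l=1,\ldots,N$. Put
\[
G_p(x,y)=\big(\log_px,\ \log_py,\ (\log_px)(\log_py)^T\big),\qquad \Psi(a,b,S)=S-ab^T.
\]

\begin{definition}
If $G_p$ is $P$-integrable, the Riemannian cross-covariance at $p$ and its estimator are $\Sigma_p=\Psi(PG_p)$ and $\widehat\Sigma_p=\Psi(P_NG_p)$. The Riemannian covariance and correlation are
\[
\Rcov_p(X,Y)=\tr\Sigma_p,\qquad
\Rcorr_p(X,Y)=\frac{\Rcov_p(X,Y)}{\sqrt{\Rcov_p(X,X)\,\Rcov_p(Y,Y)}},
\]
and their estimators are obtained by replacing $P$ with $P_N$.
\end{definition}

These agree with the quantities of \cite{AP} wherever the latter are defined. We usually omit the argument $(X,Y)$. The map $\Psi$ is Lipschitz on bounded sets, and for $d(q,p)\le\varepsilon$,
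\begin{equation}\label{eq:envelope}
|G_q-G_p|(x,y)\le O_{p,\varepsilon}(x,y):=(1+\varepsilon+d(p,y))\,\omega_\varepsilon(p,x)+(1+d(p,x))\,\omega_\varepsilon(p,y).
\end{equation}
With $Z_p(x,y)=(\log_px-E\log_pX)(\log_py-E\log_pY)^T$, we also have
\begin{equation}\label{eq:linear}
\widehat\Sigma_p-\Sigma_p=(P_N-P)Z_p-\big[(P_N-P)\log_px\big]\big[(P_N-P)\log_py\big]^T.
\end{equation}

\subsection{Density profiles}

Suppose that $M$ is compact and that $X$ and $Y$ have densities $f_X$ and $f_Y$. A joint density is not required. Let $H(x,y)=\log\max\{f_X(x),f_Y(y)\}$, and partition $M\times M$ into
\[
S_0=\{H\le1\},\qquad S_k=\{2^{k-1}<H\le2^k\},\quad k\ge1.
\]

\begin{definition}
A \emph{profile} is a nonnegative sequence $\alpha=(\alpha_k)_{k\ge1}$ with $\sum_k\alpha_k\le1$. The class $\mathcal P(\alpha)$ consists of the laws that have marginal densities and satisfy $P(S_k)\le\alpha_k$ for all $k\ge1$.
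\end{definition}

Every law with marginal densities belongs to some $\mathcal P(\alpha)$. For every profile, the rate $\rho_N(\alpha)$ in (\ref{eq:rho}) tends to zero by dominated convergence. It can do so arbitrarily slowly, since $\rho_N(\alpha)\ge\sum_{2^k\ge N}\alpha_k$. By monotone convergence, $\sqrt N\rho_N(\alpha)$ is bounded if
\begin{equation}\label{eq:S}
\sum_{k\ge1}\sqrt{2^k\alpha_k}<\infty,
\end{equation}
and tends to infinity otherwise. For example, if $\alpha_k\asymp2^{-ak}$, then splitting the sum at $2^k\approx N^{1/(1+a)}$ gives
\[
\rho_N(\alpha)\asymp
\begin{cases}
N^{-1/2},&a>1,\\
N^{-1/2}\log N,&a=1,\\
N^{-a/(1+a)},&0<a<1.
\end{cases}
\]
By Markov's inequality, the profile $\alpha_k=P(S_k)$ satisfies (\ref{eq:S}) if both densities have $\int f(\log_+f)^a\,d\lambda<\infty$ for some $a>1$. This includes all densities in $L^r$ with $r>1$.

\section{Consistency results and rates}

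We begin with a qualitative statement that needs neither compactness, densities nor independence. The proof is the covering argument of \cite{wald}.

\begin{proposition}\label{prop:consistency}
Let $(X_l,Y_l)_{l\ge1}$ be stationary and ergodic, with $E[(1+d(o,X))(1+d(o,Y))]<\infty$ for some $o\in M$. Let $K\subset M$ be compact, and suppose that for each $p\in K$ the sets $L(p,X)$ and $L(p,Y)$ are almost surely singletons. Then $p\mapsto\Sigma_p$ is continuous at every point of $K$, and
\[
\sup_{p\in K}\big\|\widehat\Sigma_p-\Sigma_p\big\|\overset{a.s.}{\longrightarrow}0.
\]
Moreover, $\widehat\Sigma_{p_N}\to\Sigma_p$ almost surely whenever $p_N\to p\in K$ almost surely.
\end{proposition}

\begin{proof}
For $p\in K$, dominated convergence gives $PO_{p,\varepsilon}\to0$ as $\varepsilon\to0$. Continuity follows from (\ref{eq:envelope}). Given $\delta>0$, cover $K$ by finitely many open balls, with centres $q_i\in K$ and radii $\varepsilon_i$, such that $PO_{q_i,\varepsilon_i}\le\delta$. Let $U$ be their union. For $q$ in the $i$th ball,
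\[
|(P_N-P)G_q|\le|(P_N-P)G_{q_i}|+(P_N+P)O_{q_i,\varepsilon_i}.
\]
By the ergodic theorem, $\limsup_N\sup_{q\in U}|(P_N-P)G_q|\le2\delta$ almost surely. The set $U$ contains $K$ and eventually contains $p_N$. Let $\delta\to0$ along a sequence and apply $\Psi$.
\end{proof}

The case $K=\{p\}$ contains Theorem 4.3 of \cite{AP}. The singleton hypothesis holds at every point if $X$ and $Y$ have densities. It also holds at a common Fr\'echet mean of any two variables with finite second moments, because the cut locus of a Fr\'echet mean has probability zero (\cite{LH}, Theorem 1.4).

To obtain rates, we need the average of $\omega_\varepsilon(p,x)$ over the observation $x$. Semiconcavity of the squared distance controls its average over the base point. The next lemma exchanges the two.

\begin{lemma}\label{lem:exchange}
Let $M$ be compact. There are constants $C$ and $\Lambda$ such that, for all $p,x\in M$ and $\varepsilon>0$,
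\[
\omega_\varepsilon(p,x)\le C\big(\varepsilon+\omega_{2\Lambda\varepsilon}(x,p)\big).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:exchange}.
\end{proof}

\begin{lemma}\label{lem:L1}
Let $M$ be compact. Then $\int_M\omega_\varepsilon(p,x)\,d\lambda(x)\le C\varepsilon$ for all $p\in M$ and $\varepsilon>0$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:L1}.
\end{proof}

Lemma \ref{lem:L1} is related to the swept-volume bound of \cite{QYY}, which we do not use. It accounts both for the jumps of the logarithm and for its unbounded derivative near conjugate points. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $M$ be compact, and let $(X_l,Y_l)_{l\ge1}$ be independent with common law $P$.
\begin{itemize}
\item[(i)] If $P\in\mathcal P(\alpha)$, then for all $N\ge1$ and $t>0$,
\[
E\Delta_N\le C\rho_N(\alpha),\qquad
\Pr\Big(\Delta_N>C\rho_N(\alpha)+C\sqrt{t/N}\Big)\le e^{-t},
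\]
where $C$ depends only on $M$. In particular, $\Delta_N\to0$ almost surely whenever $X$ and $Y$ have densities.
\item[(ii)] If in addition (\ref{eq:S}) holds, then $\sqrt N(\widehat\Sigma_p-\Sigma_p)_{p\in M}$ converges weakly, for the supremum norm, to a centred Gaussian field with continuous paths and with the covariance of $(Z_p(X,Y))_{p\in M}$. Moreover, almost surely,
\[
\limsup_{N\to\infty}\sqrt{\frac{N}{2\log\log N}}\,\Delta_N
=\max_{p\in M,\ \norm{V}=1}\big(\operatorname{Var}\tr(V^TZ_p(X,Y))\big)^{1/2}.
\]
\item[(iii)] If $M$ is analytic, then the bounds in (i) hold with $N^{-1/2}$ in place of $\rho_N(\alpha)$ for every law $P$, with or without densities. The conclusions of (ii) then hold for every law with marginal densities.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the class of all scalar components of the functions $G_p$, $p\in M$. It is uniformly bounded, so $\Delta_N\le C\norm{P_N-P}_{\mathcal G}$.

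(i) We bound the empirical process separately on each set of a partition, a device used by \cite{vdv}. Let $\mathcal G_k=\{g\one_{S_k}:g\in\mathcal G\}$ and $a_k=P(S_k)$. Both densities are at most $e^{2^k}$ on $S_k$, and $\omega_\varepsilon\le2\diam M$. Hence, for $\varepsilon\le1$, Lemma \ref{lem:L1} gives
\[
P\big(O_{p,\varepsilon}^2\one_{S_k}\big)
\le C\sum_{f\in\{f_X,f_Y\}}\int_{\{f\le e^{2^k}\}}\omega_\varepsilon(p,x)f(x)\,d\lambda(x)
\le Ce^{2^k}\varepsilon.
\]
Let $p$ run through an $\varepsilon$-net of $M$ with at most $C\varepsilon^{-n}$ points, and let $g_p$ run through the components of $G_p$. By (\ref{eq:envelope}), the brackets with endpoints $(g_p\pm O_{p,\varepsilon})\one_{S_k}$ cover $\mathcal G_k$. Therefore
\begin{equation}\label{eq:entropy}
1+\log N_{[\,]}(\delta,\mathcal G_k)\le C\big(2^k+\log_+(1/\delta)\big).
\end{equation}
Applying (E1) with the envelope $C\one_{S_k}$, we obtain
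\begin{equation}\label{eq:level}
\sqrt N\,E\norm{P_N-P}_{\mathcal G_k}
\le C\sqrt{a_k\big(2^k+\log(1/a_k)\big)}
\le C\sqrt{2^ka_k}+C\sqrt{2^ke^{-2^k}}.
\end{equation}
The last step uses $a\log(1/a)\le2^k(a+e^{-2^k})$, which follows by considering $a\ge e^{-2^k}$ and $a<e^{-2^k}$ separately. We also have the trivial bound $E\norm{P_N-P}_{\mathcal G_k}\le Ca_k$. Using the better bound for each $k\ge0$ and summing gives
\[
E\norm{P_N-P}_{\mathcal G}\le C\rho_N(\alpha).
\]
Changing one observation changes $\norm{P_N-P}_{\mathcal G}$ by at most $C/N$. The tail bound thus follows from the bounded differences inequality (\cite{mcdiarmid}). Taking $t=2\log N$ and using the Borel--Cantelli lemma gives almost sure convergence.

(ii) The proof of (\ref{eq:entropy}) also applies to $\{g\one_{\{H\le2^K\}}:g\in\mathcal G\}$, with $k=K$. This class is therefore Donsker for each $K$. By (\ref{eq:level}) and (\ref{eq:S}),
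\[
\lim_{K\to\infty}\ \sup_N\ \sum_{k>K}\sqrt N\,E\norm{P_N-P}_{\mathcal G_k}=0.
\]
So the empirical process on $\mathcal G$ is approximated in mean supremum norm, uniformly in $N$, by asymptotically tight processes. It is then asymptotically tight itself (\cite{VW}, Theorem 1.5.6). Its finite-dimensional distributions converge, and hence $\mathcal G$ is Donsker.

By (\ref{eq:envelope}) and dominated convergence, $p\mapsto G_p$ is continuous into $L^2(P)$, and uniformly so because $M$ is compact. The process $\sqrt N(P_N-P)G_p$ is thus asymptotically equicontinuous in $p$, and its limit has continuous paths. The same holds for $\sqrt N(P_N-P)Z_p$, since $Z_p$ is an affine function of $G_p$ with coefficients continuous in $p$. By (E3), the last term of (\ref{eq:linear}) is almost surely $O(N^{-1}\log\log N)$, uniformly in $p$. This proves the weak convergence. The law of the iterated logarithm follows from (E3) applied to the Donsker class $\{\tr(V^TZ_p):p\in M,\ \norm V=1\}$.

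(iii) The exponential map is analytic on $TM\subset\RR^{2D}$. Its graph over $T=\{(p,v)\in TM:|v|\le\diam M\}$ is a compact semianalytic set, so it is definable in the o-minimal structure $\RR_{\mathrm{an}}$ (\cite{vdD}). The relation $v\in L(p,x)$ says that $(p,v)\in T$, that $\exp_pv=x$, and that no $(p,w)\in T$ with $|w|<|v|$ has $\exp_pw=x$. This is a first-order condition, as is lexicographic minimality. Hence $(p,x,y)\mapsto G_p(x,y)$ is definable.

Every definable family of sets in an o-minimal structure is a VC class (\cite{laskowski}). Thus (E2) applies to $\mathcal G$: it is Donsker, and $E\norm{P_N-P}_{\mathcal G}\le CN^{-1/2}$, for every $P$. The remaining steps of (i) and (ii) are unchanged.
\end{proof}

The use of subanalytic sets to study the cut locus goes back to \cite{buchner}. \cite{IJ} use the tameness of analytic metrics within normal neighbourhoods in a regression problem.

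Our first consequence concerns the extrema of the correlation over the manifold.

\begin{corollary}\label{cor:corr}
In the setting of Theorem \ref{thm:main}(i), $\sup_p|\widehat{\Rcorr}_p-\Rcorr_p|$ tends to zero almost surely and is $O_P(\rho_N(\alpha))$. If (\ref{eq:S}) holds or $M$ is analytic, then $\sqrt N(\widehat{\Rcorr}_p-\Rcorr_p)_{p\in M}$ converges weakly to a continuous centred Gaussian field $(W_p)$, and
\[
\sqrt N\Big(\sup_p\widehat{\Rcorr}_p-\max_p\Rcorr_p\Big)\overset{d}{\longrightarrow}\max_{p\in M^*}W_p,
\]
where $M^*$ is the set of maximisers of $\Rcorr_p$. The analogous statement holds for minima.
\end{corollary}

\begin{proof}
Append $d(p,x)^2$ and $d(p,y)^2$ to $G_p$. These functions are uniformly Lipschitz in $p$, and definable in the analytic case, so the proof of Theorem \ref{thm:main} still applies. The functions $\Rcov_p(X,X)$ and $\Rcov_p(Y,Y)$ are continuous. They are positive because $\log_p$ is injective and the variables have no atoms. Hence $\Rcorr_p$ is obtained from $PG_p$ by a map that is smooth near the compact set $\{PG_p:p\in M\}$. A uniform Taylor expansion gives the assertions about the field. The last assertion follows from the delta method for the supremum (\cite{CCR}), whose directional derivative at a continuous function, in a continuous direction $h$, is the maximum of $h$ over the maximisers.
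\end{proof}

Next we return to an estimated reference point $p_N$, such as a sample Fr\'echet mean or the midpoint of two such means.

\begin{corollary}\label{cor:plugin}
In the setting of Theorem \ref{thm:main}(i), let $p\in M$ and let $p_N$ be any $M$-valued statistic.
\begin{itemize}
\item[(a)] If $f_X,f_Y\le F$, then with probability at least $1-e^{-t}$,
\[
\big\|\widehat\Sigma_{p_N}-\Sigma_p\big\|\le C\sqrt{(1+\log F+t)/N}+CF\,d(p_N,p).
\]
\item[(b)] Suppose that (\ref{eq:S}) holds or $M$ is analytic, and that $p_N\to p$ in probability. Then
\[
\widehat\Sigma_{p_N}-\Sigma_p=(P_N-P)Z_p+(\Sigma_{p_N}-\Sigma_p)+o_P(N^{-1/2}).
\]
If $X$ and $Y$ are independent, the middle term vanishes, however slowly $p_N$ converges.
\item[(c)] Suppose that $(X,Y)$ has a continuous joint density, and that $\log_pp_N=P_N\psi+o_P(N^{-1/2})$ with $P\psi=0$ and $P|\psi|^2<\infty$. Then $\Sigma$ is $C^1$ on $M$, and $\sqrt N(\widehat\Sigma_{p_N}-\Sigma_p)$ converges to the centred normal law with the covariance of $Z_p+d\Sigma_p(\psi)$.
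\end{itemize}
\end{corollary}

\begin{proof}
(a) The sets $S_k$ with $k\ge1$ and $2^{k-1}\ge\log F$ are empty. So the profile $\alpha_k=P(S_k)$ has $\rho_N(\alpha)\le C\sqrt{(1+\log F)/N}$. By (\ref{eq:envelope}) and Lemma \ref{lem:L1}, $\Sigma$ is $CF$-Lipschitz. Now apply Theorem \ref{thm:main}(i).

(b) This follows from (\ref{eq:linear}) and the asymptotic equicontinuity proved above. Under independence, $\Sigma\equiv0$.

(c) For continuous $h$ on $M\times M$, let $J_h(p)=\iint G_p\,h\,d\lambda\,d\lambda$. By Lemma \ref{lem:L1}, the supremum norm and the Lipschitz constant of $J_h$ are at most $C\sup|h|$. Proposition 1 of \cite{QYY}, applied to $\lambda$, states that $p\mapsto\int w(x)\log_px\,d\lambda(x)$ is $C^1$ for every continuous $w$. So $J_h$ is $C^1$ when $h(x,y)=w_1(x)w_2(y)$. By the Stone--Weierstrass theorem, every $J_h$ is the limit of a Cauchy sequence in $C^1$. Thus $\Sigma$ is $C^1$. The marginal densities are bounded, so (b) applies and gives the claim.
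\end{proof}

\section{Sharpness of the rates}

\subsection{Construction of the metric}

In this section $M$ is a compact connected smooth manifold of dimension $n\ge2$, and the metric is ours to choose. The cylinder $Q=(\RR/2\mathbb Z)\times\{z'\in\RR^{n-1}:|z'|\le10\}$ embeds in a chart of $M$ as a tubular neighbourhood of a circle. Fix a metric $g_0$ on $M$ that is the standard flat metric on $Q$. We describe points of $Q$ and their tangent vectors by the coordinates $z=(z^1,z')$ of the universal cover of $Q$, with standard basis $e_1,\ldots,e_n$. Let $B_0$ be the ball of radius $1/4$ about $-e_1/2$.

Call a sequence $\kappa=(\kappa_k)_{k\ge1}$ \emph{admissible} if $\kappa_1=1$, $\kappa_k\le\kappa_{k+1}\le\frac32\kappa_k$ and $\kappa_k\to\infty$. If $1\le u_k\uparrow\infty$, then the recursion $\kappa_{k+1}=\min\{\frac32\kappa_k,u_{k+1}\}$ gives an admissible sequence with $\kappa_k\le u_k$.

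\begin{lemma}\label{lem:shatter}
There is a constant $A\ge2$, depending only on $g_0$, with the following property. For every admissible $\kappa$ there are a smooth metric $g$ with $g_0\le g\le4g_0$, disjoint balls $B_1,B_2,\ldots$ in $Q\setminus B_0$, and points $p_\sigma\in\RR e_2$ indexed by the binary sequences $\sigma=(\sigma_i)_{i\ge1}$, such that:
\begin{itemize}
\item[(a)] $g=g_0$ on every $B_i$, $i\ge0$, and at every $p_\sigma$, and $\sigma\mapsto p_\sigma$ is continuous for the product topology;
\item[(b)] $\log_{p_\sigma}x=x-p_\sigma-2\sigma_ie_1$ for all $\sigma$, all $i\ge0$ and all $x\in B_i$, where $\sigma_0=0$;
\item[(c)] $\lambda(B_i)\ge\exp(-A\kappa_ki)$ whenever $1\le i<2^k$.
\end{itemize}
Here $\log$ and $\lambda$ refer to $g$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:shatter}.
\end{proof}

The metric is a conformal perturbation of $g_0$. \cite{bhusal} use conformal perturbations to make the VC dimension of geodesic balls large. Here we perturb the cut loci, and the sharp rate depends on the volume bound (c). Property (b) brings in the class of all subsets of a countable set. This explains the resemblance of (\ref{eq:S}) to the Borisov--Durst criterion, by which that class is Donsker exactly when the square roots of the probabilities are summable (\cite{dudley}, Section 7.3).

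\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\eta_N>0$ tend to zero. There are a smooth metric on $M$ and an integer $N_0$ such that, for every profile $\alpha$ and every $N\ge N_0$,
\[
\eta_N\,\rho_N(\alpha)\le\inf_{\widehat R}\ \sup_{P\in\mathcal P(\alpha)}E\sup_{p\in M}\big|\widehat R_p-\Rcov_p\big|\le C\rho_N(\alpha).
\]
The infimum is over all estimators based on $N$ independent observations, and the upper bound is achieved by $\widehat{\Rcov}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}(i). For the lower bound we use the hypercube method of \cite{assouad}. In this proof, $c>0$ depends only on $g_0$.

\emph{Step 1: the metric.} Choose $k_0$ with $(4/3)^{k_0}\ge16A$, and let $k(N)=k_0+\lceil\log_{4/3}N\rceil$. The numbers $u_k=\max\{1,\inf_{N:\,k(N)\ge k}\eta_N^{-1}\}$ increase to infinity. Take an admissible $\kappa\le u$, so that
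\begin{equation}\label{eq:kappa}
\eta_N\sqrt{\kappa_{k(N)}}\le\max\{\eta_N,\sqrt{\eta_N}\}\longrightarrow0,
\end{equation}
and use the metric of Lemma \ref{lem:shatter}. Put $m_k=\lfloor2^k/(16A\kappa_k)\rfloor$. The sequence $2^k/\kappa_k$ starts at $2$ and grows by a factor of at least $4/3$ at each step. Consequently,
\begin{equation}\label{eq:mk}
m_k\ge\frac{2^k}{32A\kappa_k}\quad(k\ge k_0),\qquad m_k\ge N\quad(k\ge k(N)),
\end{equation}
and $2+2\sum_{l\le k}m_l\le2^k/(A\kappa_k)$ whenever $m_k\ge1$.

\emph{Step 2: the marginals.} For $j\ge0$, call $(B_{2j+1},B_{2j+2})$ the $j$th pair. Assign the pairs with $j\ge1$ consecutively to levels $1,2,\ldots$, with $m_k$ pairs at level $k$. By the last inequality of Step 1 and Lemma \ref{lem:shatter}(c), each ball at level $k$ has measure at least $e^{-2^k}$.

For a pair $j$ at level $k$, let $\pi_j=\alpha_k/(4m_k)$. Choose Borel sets $E_j^+\subset B_{2j+1}$ and $E_j^-\subset B_{2j+2}$, each of measure $\pi_je^{-2^k}$, and set $f=e^{2^k}$ on them. Level $k$ carries mass at most $\alpha_k/2$. We can therefore complete $f$ to a probability density by a constant $f_0\in[1/2,1]$ on the rest of $M$. Every law with marginal densities $f$ and $1$ belongs to $\mathcal P(\alpha)$. Finally, choose $E_0^+\subset B_1$ and $E_0^-\subset B_2$ of measure $e^{-3A}$, and let $\pi_0=f_0e^{-3A}$. Each set $E_j^\pm$ now has mass $\pi_j$ under $f$.

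\emph{Step 3: the joint laws.} Let $w(y)=\operatorname{sign}(y^1+1/2)\one_{B_0}(y)$. Then $\int w\,d\lambda=0$, and Lemma \ref{lem:shatter}(b) gives $\int w(y)\log_{p_\sigma}y\,d\lambda(y)=c_0e_1$ for every $\sigma$, where $c_0\ge c$ does not depend on $\sigma$. Fix $J$, and for $\theta\in\{-1,1\}^{J+1}$ put
\[
v_\theta=\sum_{j=0}^J\theta_j\varepsilon_j\big(\one_{E_j^+}-\one_{E_j^-}\big),\qquad
\varepsilon_j=\tfrac18\max\{1,N\pi_j\}^{-1/2}.
\]
Let $P_\theta$ have density $f(x)(1+v_\theta(x)w(y))$. Its marginal densities are $f$ and $1$. Its Riemannian covariance at $p_\sigma$ is
\[
R^\theta(\sigma)=c_0\int\inprod{e_1}{\log_{p_\sigma}x}v_\theta(x)f(x)\,d\lambda(x).
\]
By Lemma \ref{lem:shatter}(b),
\[
R^\theta(0)-R^\theta(\sigma)=2c_0\sum_{j=0}^J\theta_j\varepsilon_j\pi_j(\sigma_{2j+1}-\sigma_{2j+2}).
\]
Let $\norm{\cdot}_J$ denote the maximum over the sequences $\sigma$ that vanish beyond index $2J+2$. Choosing $\sigma$ with $\sigma_{2j+1}-\sigma_{2j+2}=\theta_j$ gives
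\begin{equation}\label{eq:separation}
\big\|R^\theta-R^{\theta'}\big\|_J\ge2c_0\sum_{j=0}^J\varepsilon_j\pi_j\one_{\{\theta_j\ne\theta'_j\}}.
\end{equation}

\emph{Step 4: the risk.} If $\theta$ and $\theta'$ differ only in coordinate $j$, then
\[
\chi^2(P_\theta,P_{\theta'})\le\tfrac87(2\varepsilon_j)^2\,2\pi_j\le\frac1{2N}.
\]
The Kullback--Leibler divergence between their $N$-fold products is thus at most $1/2$. By Pinsker's inequality, so is the total variation distance. Hence any estimator of $\theta_j$ errs with probability at least $1/4$ when $\theta$ is uniformly distributed.

Given $\widehat R$, write $\widehat R(\sigma)=\widehat R_{p_\sigma}$ and let $\widehat\theta$ minimise $\|\widehat R-R^{\theta}\|_J$. Then $\|\widehat R-R^\theta\|_J\ge\frac12\|R^{\widehat\theta}-R^\theta\|_J$. Using (\ref{eq:separation}), averaging over $\theta$ and letting $J\to\infty$, we find that the minimax risk is at least
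\[
\frac{c_0}{32}\sum_{j\ge0}\min\Big\{\pi_j,\sqrt{\pi_j/N}\Big\}
\ge cN^{-1/2}+c\sum_{k\ge k_0}\min\Big\{\alpha_k,\sqrt{m_k\alpha_k/N}\Big\}.
\]
By (\ref{eq:mk}), each summand with $k\le k(N)$ is at least $c\,\kappa_{k(N)}^{-1/2}$ times the corresponding summand of (\ref{eq:rho}). Each summand with $k>k(N)$ equals $\alpha_k$. The summands of (\ref{eq:rho}) with $k<k_0$ total at most $c^{-1}N^{-1/2}$. The risk is therefore at least $c\,\kappa_{k(N)}^{-1/2}\rho_N(\alpha)$, and (\ref{eq:kappa}) completes the proof.
\end{proof}

If (\ref{eq:S}) fails, we may take $\eta_N=(\sqrt N\rho_N(\alpha))^{-1/2}$. Thus \emph{uniform estimation over $\mathcal P(\alpha)$ at rate $N^{-1/2}$ is possible for every smooth metric on $M$ if and only if (\ref{eq:S}) holds.} For the sample covariance, the failure is already visible for one fixed law and a convergent sequence of reference points.

\begin{proposition}\label{prop:spurious}
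Let $\alpha$ be a profile that violates (\ref{eq:S}). There are a smooth metric on $M$, independent variables $X$ and $Y$ with densities and with $P(S_k)\le\alpha_k$ for all large $k$, and statistics $p_N$ converging surely to a fixed point, such that $\Rcov_p=0$ for all $p$ but
\[
\sqrt N\,\widehat{\Rcov}_{p_N}\longrightarrow\infty\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Take an admissible $\kappa$ with $\sqrt{\kappa_k}\le\max\{1,\sum_{l\le k}\sqrt{2^l\alpha_l}\}$. By the Abel--Dini theorem, $\sum_k\sqrt{2^k\alpha_k/\kappa_k}=\infty$. Use the metric of Lemma \ref{lem:shatter}, and define $m_k$, $E_j^\pm$ and $f$ as in the preceding proof. Let $X$ have density $f$ on the sets $E_j^\pm$ with $j\ge1$, and spread its remaining mass uniformly on $B_0$. Let $Y$ be uniform on $B_0$ and independent of $X$. Then $P(S_k)=\alpha_k/2$ for large $k$. The probabilities $\beta_i=\Pr(X\in B_i)$ satisfy $\sum_{i\ge1}\sqrt{\beta_i}=\sum_k\sqrt{m_k\alpha_k}=\infty$.

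Let $\overline Y$ be the sample mean of the $Y_l$ in the coordinates of $Q$, and let $p_*$ be the point indexed by $\sigma=0$. By Lemma \ref{lem:shatter}(b),
\[
\sqrt N\,\widehat{\Rcov}_{p_\sigma}=\sqrt N\,\widehat{\Rcov}_{p_*}+2\sum_{i\ge1}\sigma_iT_{N,i},\qquad
T_{N,i}=\frac1{\sqrt N}\sum_{l=1}^N\one_{B_i}(X_l)\big(\overline Y^1-Y_l^1\big).
\]
The first term on the right is $O_P(1)$. Any finitely many of the $T_{N,i}$ converge jointly in distribution to $s(\sqrt{\beta_i}\,\xi_i-\beta_i\xi)$. Here $s^2=\operatorname{Var}Y^1>0$, the $\xi_i$ are independent standard normal variables, and $\xi=\sum_{i\ge0}\sqrt{\beta_i}\,\xi_i$.

For each fixed $a\ge1$, the positive parts of these limits over $i\ge a$ have sum at least $s(\sum_{i\ge a}\sqrt{\beta_i}\,\xi_i^+-|\xi|)$, which is almost surely infinite. Hence $\sum_{i\ge a}T_{N,i}^+\to\infty$ in probability. By a diagonal argument, this remains true with $a$ replaced by some deterministic sequence $a_N\to\infty$. Let $p_N$ be the point $p_\sigma$ for which $\sigma_i=1$ exactly when $i\ge a_N$ and $T_{N,i}>0$. Then $p_N\to p_*$ by Lemma \ref{lem:shatter}(a), and the claim follows.
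\end{proof}

\section{Conclusions and future directions}

The sample Riemannian covariance is consistent without any restriction on the support, simultaneously at all reference points of a compact manifold. Its uniform rate is $N^{-1/2}$ for every law when the metric is analytic. Over smooth metrics the rate is $\rho_N(\alpha)$, and (\ref{eq:S}) is the exact condition on the profile for the parametric rate.

Our lower bound uses specially constructed metrics and loses the factor $\eta_N$. We have not determined the rate for a generic smooth metric. On noncompact manifolds, and for dependent observations, we have proved only consistency. Rates for unbounded data would require control of the constant in Lemma \ref{lem:exchange} along long geodesics.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:exchange}}\label{app:exchange}

\begin{proof}
For $(p,v)\in TM$, let $\gamma(t)=\exp_p(tv)$, $x=\gamma(1)$ and $v^*=-\gamma'(1)$. The map $(p,v)\mapsto(x,v^*)$ is a smooth involution of $TM$, and it takes $L(p,x)$ onto $L(x,p)$. It is Lipschitz on the compact set where $|v|\le\diam M$. So there is $\Lambda\ge1$ such that
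\begin{equation}\label{eq:flip}
|u-v|\le\Lambda\big(|z-x|+|u^*-v^*|\big)\qquad\text{for }v\in L(p,x),\ u\in L(q,z).
\end{equation}

Next we record the standard joint semiconcavity of $\Phi=d^2/2$. For $v\in L(p,x)$ and all $q,z\in M$,
\begin{equation}\label{eq:semiconcave}
\Phi(q,z)\le\Phi(p,x)-\inprod{v}{q-p}-\inprod{v^*}{z-x}+C\big(|q-p|^2+|z-x|^2\big).
\end{equation}
To see this, let $\Pi$ be the nearest-point projection from a tubular neighbourhood onto $M$. For small $a,b\in\RR^D$, let $\mathcal E(a,b)$ be half the integral of the squared speed of $t\mapsto\Pi(\gamma(t)+(1-t)a+tb)$ on $[0,1]$. Since $|\gamma'|\le\diam M$, the second derivatives of $\mathcal E$ are bounded uniformly in $\gamma$. We have $\mathcal E(0,0)=\Phi(p,x)$, and by the first variation formula the differential at the origin is $-\inprod va-\inprod{v^*}b$. Also $\Phi(q,z)\le\mathcal E(q-p,z-x)$. This proves (\ref{eq:semiconcave}) for small increments, and increasing $C$ covers the others.

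Adding (\ref{eq:semiconcave}) to the same inequality with the two pairs interchanged gives, for $v\in L(p,x)$ and $u\in L(q,z)$,
\begin{equation}\label{eq:monotone}
\inprod{u-v}{q-p}+\inprod{u^*-v^*}{z-x}\ge-C\big(|q-p|^2+|z-x|^2\big).
\end{equation}

Now let $d(p,q)\le\varepsilon$, $v\in L(p,x)$ and $u\in L(q,x)$. Put $\delta=|u^*-v^*|$ and $W=\omega_{2\Lambda\varepsilon}(x,p)$. We claim that $\delta\le3W+C\varepsilon$, and we may assume that $\delta>0$. The unit vector $e=(u^*-v^*)/\delta$ lies in $T_xM$. Let $z=\exp_x(2\Lambda\varepsilon e)$, so that $|z-x-2\Lambda\varepsilon e|\le C\varepsilon^2$, and choose $w\in L(p,z)$.

Since $w^*\in L(z,p)$ and $v^*\in L(x,p)$, we have $|w^*-v^*|\le W$. Together with (\ref{eq:flip}), this gives
\[
\inprod{w^*-u^*}{e}\le W-\delta,\qquad |w-u|\le\Lambda(2\Lambda\varepsilon+W+\delta).
\]
Applying (\ref{eq:monotone}) to $u\in L(q,x)$ and $w\in L(p,z)$, we get
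\[
\Lambda\varepsilon(2\Lambda\varepsilon+W+\delta)+2\Lambda\varepsilon(W-\delta)\ge-C\varepsilon^2,
\]
which proves the claim. By (\ref{eq:flip}), $|u-v|\le\Lambda\delta\le C(W+\varepsilon)$. The lemma follows by the triangle inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:L1}}\label{app:L1}

\begin{proof}
By Lemma \ref{lem:exchange} and the boundedness of $\omega$, it suffices to show that $\int\omega_r(x,p)\,d\lambda(x)\le Cr$ for small $r$, uniformly in $p$. Write $B(s,t)$ for closed Euclidean balls in $\RR^n$. Cover $M$ by finitely many sets $\phi(B(0,1))$, where $\phi\colon B(0,3)\to M$ is a smooth embedding, and fix one of them.

Apply (\ref{eq:semiconcave}) with the second point held at $p$. For a sufficiently large $C_1$, independent of $p$, it shows that
\[
h(s)=C_1|s|^2-\Phi(\phi(s),p)
\]
has the subgradient $\xi=2C_1s+d\phi_s^Tw$ at $s$, for every $s$ and every $w\in L(\phi(s),p)$. In particular, $h$ is convex. We recover $w$ as $d\phi_s(d\phi_s^Td\phi_s)^{-1}(\xi-2C_1s)$, which is Lipschitz in $(s,\xi)$ on bounded sets. So, for $|s|\le1$ and small $r$,
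\begin{equation}\label{eq:chart}
\omega_r(\phi(s),p)\le C\big(r+\diam\partial h(B(s,t))\big),
\end{equation}
where $t$ is a fixed multiple of $r$.

It remains to integrate the diameter of the subdifferential. An estimate of this type is due to \cite{CDM}, and we include a short proof. Let $\overline h(s)$ be the mean of $h$ over $B(s,4t)$. Fix $\xi\in\partial h(s)$. The function $\tilde h(z)=h(z)-h(s)-\inprod\xi{z-s}$ is convex and nonnegative, and its mean over $B(s,4t)$ is $\overline h(s)-h(s)$. For $z\in B(s,2t)$, the value $\tilde h(z)$ is at most the mean of $\tilde h$ over $B(z,2t)$, and hence at most $2^n(\overline h(s)-h(s))$. A subgradient of $\tilde h$ at a point of $B(s,t)$ has norm at most $t^{-1}\sup_{B(s,2t)}\tilde h$. Therefore
\[
\diam\partial h(B(s,t))\le2^{n+1}t^{-1}\big(\overline h(s)-h(s)\big).
\]
Let $\chi\ge0$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. Averaging over balls is a symmetric operator, $\overline h\ge h$, and $|h|\le C$. Hence
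\[
\int_{B(0,1)}(\overline h-h)\le\int\chi\,(\overline h-h)=\int h\,(\overline\chi-\chi)\le Ct^2.
\]
Integrating (\ref{eq:chart}) and summing over the charts completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shatter}}\label{app:shatter}

\begin{proof}
We place the balls just short of halfway round the cylinder. Small obstacles near the points $p_\sigma$ then make selected geodesics go round the other way.

\emph{Step 1: points and balls.} For $k\ge1$, let
\[
I_k=\{2^{k-1},\ldots,2^k-1\},\qquad b_k=2^{-2^k}\le\tfrac14,\qquad r_k=b_k^{12},\qquad\delta_k=b_k^{\kappa_k+30}.
\]
For $i\in I_k$, put $t_i=4^{-i}b_k^6$. Then $b_k^8\le t_i\le b_k^7$ and $t_{i+1}\le t_i/4$. Define $p_\sigma=(\sum_i\sigma_it_i)e_2$, which is continuous in $\sigma$. Since $b_{k+1}=b_k^2$,
\begin{equation}\label{eq:cantor}
|p_\sigma-p_\tau|\le\tfrac43b_k^{14}\ \text{ if $\sigma_i=\tau_i$ for all $i<2^k$},\qquad
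|p_\sigma-p_\tau|\ge\tfrac23b_k^8\ \text{ otherwise.}
\end{equation}
For $i\in I_k$, let $B_i$ be the open ball of radius $\delta_k$ about $(1-\delta_k)e_1+2^{-i}e_2$. For distinct $i\in I_k$ and $j\in I_l$,
\begin{equation}\label{eq:spacing}
|2^{-i}-2^{-j}|\ge\tfrac12\max\{2^{-i},2^{-j}\}\ge\max\{b_k,b_l\},
\end{equation}
so these balls are disjoint. They are also disjoint from $B_0$.

\emph{Step 2: the metric.} Consider the triples $(k,\tau,i)$ in which $\tau$ is a binary sequence vanishing from index $2^k$ onwards, $i\in I_k$, and $\tau_i=1$. For each $k$ there are at most $b_k^{-2}$ of them. The \emph{obstacle} of such a triple is the ball of radius $r_k$ about
\[
z_{\tau,i}=p_\tau+b_k^9\,(e_1+2^{-i}e_2-p_\tau).
\]
All obstacles lie in $\{0<z^1<1/2,\ |z'|<1\}$. Fix a smooth function $\chi\colon\RR^n\to[0,1]$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Set
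\[
g=(1+\varphi)^2g_0,\qquad
\varphi(z)=\sum_{(k,\tau,i)}b_k^{\kappa_k+2}\,\chi\Big(\frac{z-z_{\tau,i}}{r_k}\Big),
\]
with $\varphi=0$ on the rest of $M$. For each $m$, the terms with a given $k$ have total $C^m$ norm $O(b_k^{\kappa_k-12m})$. This is summable because $\kappa_k\to\infty$, so $g$ is smooth. Also $0\le\varphi\le\sum_kb_k<1$, which gives $g_0\le g\le4g_0$. Since $\varphi$ vanishes outside the obstacles, (a) holds.

The volume of $(M,g)$ is at most $2^n$ times that of $(M,g_0)$. So $\lambda(B_i)\ge c\,\delta_k^n$ for $i\in I_k$, with $c$ depending only on $g_0$. As $2^k\le2i$ and $\kappa$ is nondecreasing, this gives (c).

\emph{Step 3: which segments meet an obstacle.} Fix $\sigma$, $j\in I_l$ and $x\in B_j$. Then $1-2\delta_l<x^1<1$, and
\[
\frac{x-p_\sigma}{x^1}=e_1+2^{-j}e_2-p_\sigma+\nu,\qquad \nu\perp e_1,\quad|\nu|\le3\delta_l.
\]
The line $\ell$ through $p_\sigma$ and $x$ makes an angle of at most $\pi/4$ with $e_1$. Fix a triple $(k,\tau,i)$, write $b=b_k$, and let $\zeta$ be the point where $\ell$ meets the hyperplane $\{z^1=b^9\}$. Every point $y$ of this hyperplane satisfies
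\begin{equation}\label{eq:slope}
\operatorname{dist}(y,\ell)\ge|y-\zeta|/2.
\end{equation}
The centre $z_{\tau,i}$ lies in the hyperplane, and
\[
\zeta-z_{\tau,i}=(1-b^9)(p_\sigma-p_\tau)+b^9\big((2^{-j}-2^{-i})e_2+\nu\big).
\]
There are three cases.
\begin{enumerate}
\item If $\sigma$ and $\tau$ differ at an index below $2^k$, then (\ref{eq:cantor}) gives $|\zeta-z_{\tau,i}|\ge b^8/2-b^9\ge4r_k$.
\item If they agree below $2^k$ and $j\ne i$, then (\ref{eq:cantor}), (\ref{eq:spacing}) and $3\delta_l\le b_l/2$ give $|\zeta-z_{\tau,i}|\ge b^{10}/2-\frac43b^{14}\ge4r_k$.
\item If they agree below $2^k$ and $j=i$, then $|\zeta-z_{\tau,i}|\le\frac43b^{14}+3b^9\delta_k\le r_k/8$.
\end{enumerate}
In the first two cases, $\ell$ misses the obstacle by (\ref{eq:slope}). The third case occurs for some triple if and only if $\sigma_j=1$.

\emph{Step 4: the minimising geodesics.} Suppose that $\sigma_j=0$. The segment from $p_\sigma$ to $x$ is the unique minimiser for $g_0$, because $0<x^1<1$ and a curve that leaves $Q$ has length at least $9$. By Step 3, $g=g_0$ along this segment. Since $g\ge g_0$, it is also the unique minimiser for $g$, and $\log_{p_\sigma}x=x-p_\sigma$. The same argument applies to $x\in B_0$, because the segment then lies in $\{-3/4\le z^1\le0\}$.

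Suppose that $\sigma_j=1$, and take the triple of the third case, so that $k=l$. Let $R=|x-p_\sigma|<2$, and consider any curve from $p_\sigma$ to $x$ in the universal cover of $Q$.

If the curve comes within $r_k/4$ of $z_{\tau,j}$, then it has Euclidean length at least $r_k/4$ in the set where $\varphi\ge b^{\kappa_k+2}$. Its $g$-length is thus at least $R+b^{\kappa_k+15}$. Otherwise, it crosses $\{z^1=b^9\}$ at a point $y$ with $|y-\zeta|\ge r_k/8$. By (\ref{eq:slope}), its length is then at least
\[
|y-p_\sigma|+|x-y|\ge\sqrt{R^2+4\operatorname{dist}(y,\ell)^2}\ge\sqrt{R^2+r_k^2/64}\ge R+\frac{r_k^2}{320}\ge R+b^{29}.
\]
In both cases, the $g$-length is at least $R+b^{\kappa_k+28}$.

The segment from $p_\sigma$ to the lift $x-2e_1$ lies in $\{-3/2<z^1\le0\}$, where $g=g_0$. It is therefore the unique shortest curve to that lift. Its length is at most
\[
R+2(1-x^1)<R+4\delta_k<R+b^{\kappa_k+28}.
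\]
Curves to the remaining lifts of $x$, and curves that leave $Q$, have length greater than $5/2$. So this segment projects to the unique minimising geodesic, and $\log_{p_\sigma}x=x-2e_1-p_\sigma$. This proves (b).
\end{proof}

\end{document}
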